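\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bs}{\boldsymbol}

\title{Parametric Maxflows with Inherited Labels:\\A Direct Proof for Graph-Representable Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Kawahara and Yamaguchi states that the proximal operator of a penalty built from a graph-representable submodular function can be evaluated within the worst-case time bound of one preflow-push maxflow computation. Its proof rests on the theory of convex minimization over base polyhedra and on the all-breakpoints analysis of Gallo, Grigoriadis and Tarjan. We give a direct proof that invokes neither. On a subproblem with $q$ of the $n$ nodes, we keep the distance labels in $[n-q,n]$. Both sides of a minimum cut can then inherit the labels, even from an unfinished computation, and the time bound follows by charging at most $4n$ relabelings to each node. The only result used without proof is the time bound for dynamic trees.
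\end{abstract}

\section{Introduction}
\label{sec:intro}

Structured penalties let a learning method exploit known relations among its variables. Many of them, including overlapping group penalties and the generalized fused Lasso, are convex relaxations of submodular functions \cite{Bac10,OB12,Bac13}. Proximal gradient methods evaluate the proximal operator of the penalty in every iteration, so the cost of this operator is a central concern.

Kawahara~\&~Yamaguchi~(2015)~\cite{KY15} considered submodular functions that are cut functions with auxiliary nodes. They gave three sufficient conditions for such a representation. Their main theorem says that, given the representation, the proximal problem is solvable within the time bound of a single run of the preflow algorithm, for example $O(nm\log(n^2/m))$ on $n$ nodes and $m$ edges. The proof passes from the submodular polyhedron to the base polyhedron \cite{Bac13}, makes the function nondecreasing \cite{NK13}, and reduces to parametric submodular minimization \cite{NA12}. The hardest part, the time bound, is then taken from Gallo~et~al.~(1989)~\cite{GGT89}.

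In this paper, we prove the theorem from first principles. We keep the plan of \cite{GGT89}, which is to split the network at minimum cuts found by two runs in opposite directions. The simplification has two parts.
\begin{itemize}
\item[(i)] A short lemma (Lemma~\ref{lem:inherit}) lets both sides of any minimum cut inherit a flow and its labels. The algorithm therefore never completes the slower run, compares the sizes of the sides, recomputes distances, or looks for extreme minimum cuts. Its analysis needs no on-line parametric flow theorem and no recurrence. One count per node replaces them.
\item[(ii)] The resulting flow certifies the proximal point directly (Lemma~\ref{lem:prox}). This replaces the chain of reductions between submodular optimization problems.
\end{itemize}

Two points in the statement of \cite{KY15} need care. First, the node count in the bound is written $d$ there. It has to include the auxiliary nodes, as it does for a single maxflow. Second, the pseudocode there shows only one of the two runs, whereas the analysis it cites needs both. Our correctness proof covers either version. We prove the time bound with both runs, and show in Section~\ref{sec:runtime} that it fails if the second is simply dropped.

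Sections~\ref{sec:notation} and~\ref{sec:relax} fix the notation and the penalties. Section~\ref{sec:network} treats graph-representability, and Section~\ref{sec:paraflow} gives the algorithm and the main theorem. We discuss earlier work in Section~\ref{sec:related}, compare the two versions in Section~\ref{sec:runtime}, and conclude in Section~\ref{sec:concl}. The proofs are collected in the appendices.

\section{Notations and Preliminaries}
\label{sec:notation}

We recall set functions in Section~\ref{ssec:submo} and flows in Section~\ref{ssec:flow}. Arithmetic operations, comparisons and square roots have unit cost.

\subsection{Submodular Functions}
\label{ssec:submo}

Let $V=\{1,\dots,d\}$, and write $\bs{x}(A)=\sum_{i\in A}x_i$. A function $F\colon2^V\to\mathbb{R}$ is \emph{submodular} if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. When $F(\emptyset)=0$, put
\[
P_+(F)=\{\,\bs{x}\in\mathbb{R}_+^V\mid \bs{x}(A)\le F(A)\text{ for all }A\subseteq V\,\}.
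\]
The \emph{Lov\'asz extension} of $F$, at a vector with $w_{j_1}\ge\dots\ge w_{j_d}$, is
\begin{equation}
\label{eq:lovasz}
\widehat F(\bs{w})=\sum_{i<d}(w_{j_i}-w_{j_{i+1}})\,F(\{j_1,\dots,j_i\})+w_{j_d}F(V).
\end{equation}
Every set function has a unique expansion $F(A)=\sum_{B\subseteq A}F^{(|B|)}(B)$. We call $F^{(i)}$ its coefficients of order $i$.

\subsection{Flow Terminology}
\label{ssec:flow}

Capacities $c(u,v)$ are finite and nonnegative, and vanish on non-edges. A \emph{pseudoflow} is a function on pairs of nodes with $f(u,v)=-f(v,u)$ and $f\le c$. No conservation law is imposed. Put $c_f=c-f$, and call $(u,v)$ \emph{residual} if $c_f(u,v)>0$. Set arguments denote sums, as in $c(X,Y)=\sum_{u\in X,v\in Y}c(u,v)$.

\section{Penalties via Convex Relaxation}
\label{sec:relax}

Let $F(\emptyset)=0$. The first type of penalty is the $\ell_p$-relaxation \cite{OB12},
\[
\Omega_{F,p}(\bs{w})=\max_{\bs{x}\in P_+(F)}\sum_{i\in V}x_i^{1/r}|w_i|
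\qquad(1<p\le\infty,\ \ 1/p+1/r=1).
\]
For this type we assume only $F\ge0$, which just says that $P_+(F)$ is nonempty. The second type is $\widehat F$ itself, which is the generalized fused Lasso when $F$ is an undirected cut function. For either penalty $\Omega$, the task is to compute
\[
\prox_{\lambda\Omega}(\bs{z})=\argmin_{\bs{w}\in\mathbb{R}^V}\ \tfrac12\|\bs{z}-\bs{w}\|_2^2+\lambda\Omega(\bs{w})\qquad(\lambda>0).
\]
Positive homogeneity gives $\prox_{\lambda\Omega}(\bs{z})=\lambda\prox_\Omega(\bs{z}/\lambda)$, so we take $\lambda=1$.

\section{Graph-Representable Penalties}
\label{sec:network}

\subsection{Graph-Representable Set Functions}

Consider a network whose nodes are a source $s$, a sink $t$ and the set $U=V\cup W$, where $W$ consists of auxiliary nodes. It \emph{represents} $F$ if, up to an additive constant, $F(A)$ is the least capacity of a cut with source side $\{s\}\cup A\cup Y$, $Y\subseteq W$ \cite{JLB11}. Setting $a_v=c(v,t)-c(s,v)$ eliminates the terminals:
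\begin{equation}
\label{eq:rep}
F(A)=\min_{X\subseteq U,\ X\cap V=A}\bigl\{c(X,U\setminus X)+\bs{a}(X)\bigr\}+\text{const}.
\end{equation}
Let $n=|U|$, and let $m$ be the number of edges. As usual, we assume $m\ge n$.

\subsection{Sufficient Conditions}

The following conditions are those of \cite{KY15}. We include a short proof for completeness. Its ideas are due to Rhys~\cite{Rhy70} and Billionnet~\&~Minoux~\cite{BM85}.

\begin{theorem}
\label{th:sufficient}
$F$ is graph-representable in each of the following cases.
\begin{itemize}
\item[{\rm(i)}] $F(A)=\min\{\bs{w}(A),y\}$ with $\bs{w}\ge0$ and $y\ge0$.
\item[{\rm(ii)}] $F$ is submodular and $F^{(i)}=0$ for $i\ge4$.
\item[{\rm(iii)}] $F^{(i)}\le0$ for $i\ge2$.
\end{itemize}
\end{theorem}

\section{Parametric Maxflows for $\prox_\Omega(\bs{z})$}
\label{sec:paraflow}

Subsection~\ref{ssec:form} turns the proximal problem into a flow problem, and Subsection~\ref{ssec:algo} solves that problem.

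\subsection{Parametric Formulation}
\label{ssec:form}

\begin{definition}
A \emph{piece} is a nonempty set $P\subseteq U$ with capacities $c$, continuous nondecreasing \emph{supplies} $b_v\colon\mathbb{R}\to\mathbb{R}$ $(v\in P)$ and an interval $[\alpha_-,\alpha_+]$, such that
\[
g_\alpha(X)=c(X,P\setminus X)-\sum_{v\in X}b_v(\alpha)\qquad(X\subseteq P)
\]
is minimized by $\emptyset$ at $\alpha=\alpha_-$ and by $P$ at $\alpha=\alpha_+$. A \emph{solution} of the piece is a vector $\bs{\theta}\in[\alpha_-,\alpha_+]^P$ for which some pseudoflow $f$ on $P$ satisfies
\begin{equation}
\label{eq:solution}
f(v,P)=b_v(\theta_v)\ \text{ for all }v,\qquad f(u,v)=c(u,v)\ \text{ whenever }\theta_u<\theta_v.
\end{equation}
\end{definition}

We encode the penalty by an interval $J$ and continuous nondecreasing functions $\phi_i\colon J\to\mathbb{R}$ $(i\in V)$.
\begin{itemize}
\item For $\widehat F$, let $\phi_i(\alpha)=z_i+\alpha$ and $J=[-M,M]$. Here $M=1+\|\bs{z}\|_\infty+K$, and $K$ is the total capacity of the network.
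\item For $\Omega_{F,p}$, let $\phi_i=\rho_i^r$ and $J=[0,1]$. Here $\rho_i(0)=0$ and, for $\alpha>0$, $\rho_i(\alpha)$ is the least $\rho\ge0$ with
\begin{equation}
\label{eq:rho}
\rho+(1/\alpha-1)\,\rho^{r-1}\ge|z_i|\qquad(0^0:=1).
\end{equation}
\end{itemize}
Put $\phi_v=0$ for $v\in W$, and let $\bar\alpha$ be the point of $J$ nearest to $\alpha$. The \emph{initial piece} is $U$ with the supplies
\begin{equation}
\label{eq:supply}
b_v(\alpha)=\phi_v(\bar\alpha)+(\alpha-\bar\alpha)-a_v.
\end{equation}
These have slope one outside $J$, so in $O(n)$ time we can choose $\alpha_-\le\alpha_+$ with $b_v(\alpha_-)\le0\le b_v(\alpha_+)$ for all $v$. This choice makes $U$ a piece.

\begin{lemma}
\label{lem:prox}
If $\bs{\theta}$ solves the initial piece, then $\bs{w}=\prox_\Omega(\bs{z})$ is given by
\[
w_i=\begin{cases}
-\theta_i&\text{if }\Omega=\widehat F,\\
z_i-\sign(z_i)\,\rho_i(\bar\theta_i)&\text{if }\Omega=\Omega_{F,p}.
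\end{cases}
\]
\end{lemma}

\subsection{Algorithm Description}
\label{ssec:algo}

\paragraph{Splits.}
A \emph{split} of a piece $P$ at $\alpha\in[\alpha_-,\alpha_+]$ is a partition $(S,T)$ into nonempty sets such that $S$ minimizes $g_\alpha$. We regard the edges from $S$ to $T$ as saturated. Thus $S$ receives the supplies $b_u-c(u,T)$ and the interval $[\alpha_-,\alpha]$, and $T$ receives the supplies $b_v+c(S,v)$ and the interval $[\alpha,\alpha_+]$. Their cut functions at a parameter $\beta$ are $g_\beta(X)$ and $g_\beta(S\cup X)-g_\beta(S)$, so both are pieces.

\paragraph{States.}
Given a pseudoflow $f$ on $P$, the \emph{excess} of $v$ at $\alpha$ is $e_v(\alpha)=b_v(\alpha)-f(v,P)$. By antisymmetry,
\begin{equation}
\label{eq:cut}
g_\alpha(X)=c_f(X,P\setminus X)-\sum_{v\in X}e_v(\alpha).
\end{equation}

\begin{definition}
A \emph{state} of $P$ at $\alpha$ is a pseudoflow $f$ on $P$ together with integer labels $\ell(v)\in[n-|P|,n]$ such that
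\begin{itemize}
\item[{\rm(a)}] $\ell(u)\le\ell(v)+1$ for every residual arc $(u,v)$, and
\item[{\rm(b)}] every node with $e_v(\alpha)<0$ has the label $n-|P|$.
\end{itemize}
\end{definition}

A state at $\alpha$ is also a state at every larger parameter. For $\sigma=(f,\ell)$ and $Q\subseteq P$, let $\sigma|_Q$ consist of the restriction of $f$ to $Q$ and the labels $\max\{\ell(v),n-|Q|\}$. The next lemma is the key step. Note that the state in it need have no connection with the way the split was found.

\begin{lemma}[Inheritance]
\label{lem:inherit}
Let $(S,T)$ be a split of $P$ at $\alpha$, and let $\sigma$ be any state of $P$ at some $\beta\le\alpha$. Then $\sigma|_S$ and $\sigma|_T$ are states of $S$ and $T$ at $\beta$.
\end{lemma}

\paragraph{Runs.}
A \emph{run} applies the preflow-push method \cite{GT88} to a state at a fixed $\alpha$. A node $v$ is \emph{active} if $e_v(\alpha)>0$ and $\ell(v)<n$. A residual arc $(v,u)$ is \emph{admissible} if $\ell(v)=\ell(u)+1$. An active node \emph{pushes} some of its excess along an admissible arc or, if it has no such arc, is \emph{relabeled} by adding one to its label. Both operations preserve (a) and (b).

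\begin{lemma}
\label{lem:gap}
Suppose that $\alpha\in[\alpha_-,\alpha_+]$, $\sum_{v\in P}b_v(\alpha)=0$, and a state at $\alpha$ has no active node. Let $j\in[n-|P|,n]$ be an unused label. Then either all excesses vanish, or $(\{\ell>j\},\{\ell<j\})$ is a split at $\alpha$.
\end{lemma}

Fix an integer $k\in[1,n]$, the largest size allowed for a dynamic tree. The value $k=1$ means that no trees are used. Let $\deg v$ be the number of neighbors of $v$ in $U$. We say that a run \emph{pays} $\omega_v=\deg v+n/k$ each time it relabels $v$. The ordinary, nonparametric analysis of \cite{GT88} gives the following, which we prove in Appendix~\ref{app:preflow}.

\begin{lemma}
\label{lem:cost}
A run on $P$ can be carried out in steps, each containing at most one relabeling, so that any initial sequence of steps paying $\pi$ in total takes $O((\bs{\omega}(P)+\pi)\log(k+1))$ time. This includes reading and writing the state.
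\end{lemma}

\paragraph{Mirrors.}
The \emph{mirror} $P^*$ of a piece has the same nodes, the capacities $c^*(u,v)=c(v,u)$, the supplies $b_v^*(\alpha)=-b_v(-\alpha)$ and the interval $[-\alpha_+,-\alpha_-]$. Its cut function satisfies $g^*_{-\alpha}(X)=g_\alpha(P\setminus X)-g_\alpha(P)$. Hence $P^*$ is a piece, and $(S,T)$ is a split of $P$ at $\alpha$ exactly when $(T,S)$ is a split of $P^*$ at $-\alpha$. The pieces produced by the latter split are $T^*$ and $S^*$.

\begin{algorithm}[t]
\caption{Computation of $\prox_\Omega(\bs{z})$ with inherited labels.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Call \emph{Slice} on the initial piece, with zero flow and zero labels in both states.
\STATE Return $\bs{w}$ as in Lemma~\ref{lem:prox}.
\end{algorithmic}
\smallskip
\textbf{Procedure} \emph{Slice}$(P,\sigma,\sigma^*)$, where $\sigma$ is a state of $P$ at $\alpha_-$ and $\sigma^*$ is a state of $P^*$ at $-\alpha_+$.
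\begin{algorithmic}[1]
\STATE Find $\alpha\in[\alpha_-,\alpha_+]$ with $\sum_{v\in P}b_v(\alpha)=0$.
\STATE Start runs on $P$ at $\alpha$ and on $P^*$ at $-\alpha$ from copies of $\sigma$ and $\sigma^*$. While both have an active node, let the run that has paid less make a step (either one in a tie). Let $\tilde\sigma$ and $\tilde\sigma^*$ be the states reached.
\STATE Apply Lemma~\ref{lem:gap} to a run with no active node. If all excesses vanish, set $\theta_v\leftarrow\alpha$ for $v\in P$. Otherwise we have a split $(S,T)$ of $P$ at $\alpha$; call \emph{Slice}$(S,\sigma|_S,\tilde\sigma^*|_S)$ and \emph{Slice}$(T,\tilde\sigma|_T,\sigma^*|_T)$.
\end{algorithmic}
\end{algorithm}

\medskip
Algorithm~\ref{alg:main} keeps one state for the piece and one for its mirror. After a split, each side inherits one old state and one new state.

\begin{theorem}
\label{th:main}
Let $F$ with $F(\emptyset)=0$ be represented by a network with $n$ nonterminal nodes and $m$ edges, and let $\Omega$ be either penalty of Section~\ref{sec:relax}. Then Algorithm~\ref{alg:main} computes $\prox_\Omega(\bs{z})$.

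For $\widehat F$, $\Omega_{F,2}$ and $\Omega_{F,\infty}$, it runs within the worst-case bound of one preflow-push maxflow computation, namely
\[
O\bigl(nm\log(2+n^2/m)\bigr)
\]
with dynamic trees and $O(n^3)$ without them. For all other $p$, the same bounds hold apart from solving at most $2n-1$ monotone scalar equations and making $O(n^2)$ evaluations of the functions $\phi_i$.
\end{theorem}

The distinction between values of $p$ is also present in \cite{KY15}, where the scalar equations are solved exactly for $p=2,\infty$ and by line search otherwise.

\section{Related Work}
\label{sec:related}

Parametric maxflows have been used for total variation \cite{Hoc01,CD09}, for $\ell_1/\ell_\infty$ group penalties \cite{MJOB11}, and for quadratic minimization over the base polyhedron of a graph-representable function \cite{NK13}. Lemma~\ref{lem:prox} is a direct form of the duality behind these results and behind \cite{OB12}. Splitting at a balancing parameter goes back to Eisner~\&~Severance~(1976)~\cite{ES76}, Fujishige~(1980)~\cite{Fuj80} and Groenevelt~(1991)~\cite{Gro91}. For the history of Theorem~\ref{th:sufficient}, see \cite{ZCJ09}.

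The closest proof is that of Gallo~et~al.~(1989)~\cite{GGT89}. The two opposite runs are their idea, as is charging the work to the run that serves the larger side. Their procedure passes maximum flows to its subproblems, so it must finish that run even when the other has already found the cut. Their analysis views each chain of larger subproblems, across contractions, as one execution of their on-line parametric algorithm, and then bounds the remaining subproblems recursively. Our contribution is to replace this with Lemma~\ref{lem:inherit} and a count per node.

Working with excesses and deficits in place of terminals follows Hochbaum~(2008)~\cite{Hoc08}. Unused labels are the basis of the familiar gap heuristic, and Hao~\&~Orlin~(1994)~\cite{HO94} exploit them to reuse labels over a different sequence of cut problems. Beines~et~al.~(2024)~\cite{BKM24} avoid the second run by finding the breakpoints in order. Their bound is $O(n^2m)$, which does not give Theorem~\ref{th:main}.

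\section{Runtime Comparisons}
\label{sec:runtime}

The pseudocode in \cite{KY15} follows the simplified algorithm of Babenko~et~al.~(2007)~\cite{BDG07}, which is fast in practice but suffers from unbalanced splits (see also \cite{BKM24}). In our terms, it omits the run on $P^*$. The following example shows what this omission does to Algorithm~\ref{alg:main}.

Take the fused Lasso on a path with $q\ge2$ nodes and very large weights, together with $q$ isolated nodes. Let $\bs{z}$ be zero on the path and $-(2q)^j$ at the $j$th isolated node. On the piece formed by the path and the first $j\ge1$ isolated nodes,
\[
(2q)^{j-1}<\alpha=\frac{1}{q+j}\sum_{i=1}^j(2q)^i<(2q)^j.
\]
So $T$ is the $j$th isolated node, and the path begins each of these $q$ calls with zero flow and labels $n-|P|<n-q$. Its excess cannot leave it, so the run lifts some path node to the label $n$. All path arcs stay residual, so adjacent labels differ by at most one. Each call therefore makes at least $q^2/2$ relabelings. The total time is at least of order $n^3$, whereas with both runs it is $O(n^2\log n)$.

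\section{Conclusions}
\label{sec:concl}

We have proved directly that the proximal problem for a graph-representable penalty is solvable within the time bound of one preflow-push computation. Apart from the scalar equations, the flow argument uses only continuity and monotonicity of the supplies. By \eqref{eq:solution} and \eqref{eq:cut}, the set $\{v\mid\theta_v\le\alpha\}$ minimizes $g_\alpha$ for every $\alpha$, so the argument also yields the whole chain of parametric minimum cuts. Like that of \cite{GGT89}, it relies on distance labels and is not a reduction to an arbitrary maxflow algorithm.

\appendix

\section{Review of the Preflow-Push Algorithm}
\label{app:preflow}

This appendix proves Lemma~\ref{lem:cost}. Nothing in it is parametric. It is the argument of Goldberg~\&~Tarjan~\cite{GT88}, with the cost expressed through the relabelings actually made.

We use dynamic trees \cite{ST83} in the form given in \cite{GT88}. They maintain a rooted forest with values on its arcs under the following operations: link a root to another tree, cut an arc, find the root or size of a tree, and find a minimum on, or add a constant to, the path from a node to its root. Starting from singletons, each operation takes $O(\log(k+1))$ amortized time if no tree has more than $k$ nodes.

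\paragraph{Steps.}
We keep a forest of admissible arcs directed toward the roots, with residual capacities as values. Initially it has no arcs. Between steps, every nonroot has zero excess. Each node has a pointer into its list of arcs. A step at an active node $v$ is one of the following.
\begin{description}
\item[\it Relabel:] If the list is exhausted, cut the forest arcs entering $v$, relabel $v$, and reset the pointer.
\item[\it Advance:] If the current arc is not admissible, advance the pointer.
\item[\it Push:] Otherwise, push as much as possible along the current arc $(v,u)$. Link it if it is still residual and the two trees have at most $k$ nodes together. Then, while $u$ is a nonroot with positive excess, send as much as possible from $u$ to its root and cut the arcs that become saturated.
\end{description}
An inadmissible arc $(v,u)$ stays so until $v$ is relabeled, because labels only grow and a push on $(u,v)$ requires $\ell(u)>\ell(v)$. Hence the relabelings are legal.

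The steps are grouped into \emph{passes}. A pass takes the nodes that are active at its start, and makes steps at each in turn until that node is inactive. Nodes that become active are queued for the next pass.

\paragraph{Cost.}
Put $D=\bs{\omega}(P)+\pi$. Call relabelings, pointer advances, saturations, links and cuts \emph{events}. For each label of $v$, an arc out of $v$ is skipped at most once and saturated at most once. Every cut is due to a saturation or to a relabeling of the arc's head, and links outnumber cuts by at most $|P|$. So there are $O(D)$ events, and the steps containing them use $O(D)$ tree operations and activate $O(D)$ nodes.

A step without an event uses $O(1)$ tree operations. It moves all the excess of a root $v$ to another root $v'$, and one of their two trees is \emph{large}, meaning that it has more than $k/2$ nodes. If the step does not activate $v'$, the number of active nodes falls, which can happen only $O(D)$ times. Among the other eventless steps of a pass, each node occurs at most once as $v$ and once as $v'$. At most $2n/k$ nodes are roots of large trees when the pass starts, and each link or cut adds at most one. These steps therefore number $O(n/k)$ per pass, plus $O(D)$ in all.

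Finally, let $\Delta$ be the number of relabelings. Excess moves only to lower labels, so a pass with $\delta$ relabelings raises the largest label of an active node by at most $\delta-1$. Hence there are at most $|P|+\Delta$ passes. Since $(|P|+\Delta)n/k\le D$, the total is $O(D)$ tree operations and $O(D)$ other work. In particular every run ends, since $\pi\le|P|\,\bs{\omega}(P)$. \qed

\section{Details of Algorithm~\ref{alg:main}}
\label{app:detail}

The equation in Step~1 of \emph{Slice} has a root in $[\alpha_-,\alpha_+]$, because $\sum_{v\in P}b_v(\alpha)=-g_\alpha(P)$ is continuous, nonpositive at $\alpha_-$ and nonnegative at $\alpha_+$. Its real roots form an interval, so it suffices to find any root and project it onto $[\alpha_-,\alpha_+]$.

Splits change the supplies only by constants, so the equation reads
\[
\sum_{i\in P\cap V}\phi_i(\bar\alpha)+|P|(\alpha-\bar\alpha)=\text{const}.
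\]
Evaluation at the ends of $J$ tells whether there is a root in $J$. Outside $J$ the equation is linear. Inside $J$ there are three cases.
\begin{itemize}
\item For $\widehat F$, it is linear in $\alpha$.
\item For $p=2$, we have $\phi_i(\alpha)=\alpha^2z_i^2$, so it is linear in $\alpha^2$.
\item For $p=\infty$, we have $\phi_i(\alpha)=\max\{|z_i|-\eta,0\}$ with $\eta=1/\alpha-1$. It is piecewise linear in $\eta$, and one scan of the sorted values $|z_i|$ solves it.
\end{itemize}
After one initial sort, each equation takes $O(n)$ time in these cases.

\section{Proofs}
\label{app:proofs}

\subsection*{Theorem~\ref{th:sufficient}}

Constants are free, modular functions are represented by edges at $s$ and $t$, and sums are represented by superposing networks with disjoint auxiliary nodes.

For (i), take one auxiliary node $u$, edges $(i,u)$ of capacity $w_i$, and an edge $(u,t)$ of capacity $y$.

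For (iii), each term of order at least two is a nonnegative multiple of
\[
-\mathbf{1}[B\subseteq A]=\min\{|A\cap B|,|B|-1\}-|A\cap B|,
\]
which is representable by (i).

For (ii), subtract from $F$ the function $F^{(3)}(B)\min\{|A\cap B|,1\}$, which is of type (i), for every triple $B$ with $F^{(3)}(B)>0$. The function $\min\{|A\cap B|,1\}$ has coefficient $1$ on $B$ and $-1$ on each pair in $B$. So the remainder has no positive coefficient of order three or more. Let $C=\{h\notin\{i,j\}\mid F^{(3)}(\{h,i,j\})>0\}$. The coefficient of the remainder on $\{i,j\}$ is
\begin{multline*}
F^{(2)}(\{i,j\})+\sum_{h\in C}F^{(3)}(\{h,i,j\})\\
=F(C\cup\{i,j\})-F(C\cup\{i\})-F(C\cup\{j\})+F(C)\le0.
\end{multline*}
Thus the remainder satisfies (iii). \qed

\subsection*{Lemma~\ref{lem:prox}}

It suffices to show that
\begin{equation}
\label{eq:subgrad}
\langle\bs{z}-\bs{w},\bs{y}\rangle\le\Omega(\bs{y})\ \text{ for all }\bs{y},\text{ with equality at }\bs{y}=\bs{w},
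\end{equation}
since $\bs{w}$ is the unique minimizer of $\frac12\|\bs{z}-\bs{y}\|_2^2+\langle\bs{z}-\bs{w},\bs{y}\rangle$.

Take $f$ as in \eqref{eq:solution}, and put $\tau_i=\phi_i(\bar\theta_i)$ and $\mu_v=\theta_v-\bar\theta_v$. For $X\subseteq U$, \eqref{eq:supply} gives
\begin{align*}
c(X,U\setminus X)+\bs{a}(X)&\ge f(X,U)+\bs{a}(X)=\bs{\tau}(X\cap V)+\bs{\mu}(X)\\
&\ge\bs{\tau}(X\cap V)+\sum_{v\in U}\min\{\mu_v,0\}.
\end{align*}
Both inequalities are equalities for $X=\{v\mid\theta_v\le\alpha\}$ with $\alpha\in J$. By \eqref{eq:rep},
\begin{equation}
\label{eq:tight}
A_\alpha=\{i\in V\mid\theta_i\le\alpha\}\ \text{ minimizes }F(A)-\bs{\tau}(A)\text{ for every }\alpha\in J.
\end{equation}

\paragraph{Case $\Omega=\widehat F$.}
We have $|z_i+\theta_i|=|a_i+f(i,U)|\le K$, so $|\theta_i|<M$ for $i\in V$. Hence $\bs{\tau}=\bs{z}-\bs{w}$, $A_{-M}=\emptyset$ and $A_M=V$. The minimum in \eqref{eq:tight} is therefore zero. Thus $\bs{\tau}(A)\le F(A)$ for all $A$, with equality on $V$ and on all upper level sets of $\bs{w}$. Formula \eqref{eq:lovasz} with $\bs{\tau}$ in place of $F$ is the inner product with $\bs{\tau}$, so a termwise comparison gives \eqref{eq:subgrad}.

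\paragraph{Case $\Omega=\Omega_{F,p}$.}
Here $\bs{\tau}\ge0$ and $\bs{\tau}(A_0)=0$. The minimum in \eqref{eq:tight} is $F(A_0)\ge0$, and it is at most $F(\emptyset)=0$. Hence $\bs{\tau}\in P_+(F)$ and $\bs{\tau}(A_\alpha)=F(A_\alpha)$ for $\alpha\in J$. Write $\rho_i=\tau_i^{1/r}$, so that $\rho_i=|z_i-w_i|=|z_i|-|w_i|$. The inequality in \eqref{eq:subgrad} follows from $\bs{\tau}\in P_+(F)$.

For the equality, take any $\bs{x}\in P_+(F)$. It vanishes on $A_0$, as does $\bs{\tau}$. For $i\notin A_0$, put $\eta_i=1/\bar\theta_i-1$. By \eqref{eq:rho}, $|w_i|\le\eta_i\rho_i^{r-1}$, with equality if $\rho_i>0$. This and the convexity of $\rho\mapsto\rho^r$ give
\begin{align*}
\sum_{i\in V}(x_i^{1/r}-\rho_i)|w_i|
&\le\sum_{i\notin A_0}\eta_i\rho_i^{r-1}(x_i^{1/r}-\rho_i)
\le\frac1r\sum_{i\notin A_0}\eta_i(x_i-\tau_i)\\
&=\frac1r\int_0^\infty(\bs{x}-\bs{\tau})(A_{1/(1+\eta)})\,d\eta\le0.
\end{align*}
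So $\Omega(\bs{w})\le\sum_i\rho_i|w_i|=\langle\bs{z}-\bs{w},\bs{w}\rangle$. \qed

\subsection*{Lemma~\ref{lem:inherit}}

Let $\sigma=(f,\ell)$. Taking the maximum of the labels with a constant preserves (a). The split adds $c_f(S,v)$ to the excess of $v\in T$ and subtracts $c_f(u,T)$ from that of $u\in S$. So for (b) it suffices to show that $\ell(u)\le n-|S|$ whenever $u\in S$ has a residual arc into $T$.

One of the $|T|+1$ integers in $[n-|P|,n-|S|]$, say $j$, is not the label of any node of $T$. Let $R=\{v\in T\mid\ell(v)>j\}$. By (a), $c_f(R,T\setminus R)=0$. By (b), $e_v(\alpha)\ge e_v(\beta)\ge0$ on $R$. Since $S$ minimizes $g_\alpha$, \eqref{eq:cut} gives
\[
0\le g_\alpha(S\cup R)-g_\alpha(S)=-c_f(S,R)-\sum_{v\in R}e_v(\alpha)\le-c_f(S,R).
\]
Hence a residual arc from $u\in S$ into $T$ ends at a label below $j$, and (a) yields $\ell(u)\le j\le n-|S|$. \qed

\subsection*{Lemma~\ref{lem:gap}}

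An unused label exists because there are $|P|+1$ values. The excesses sum to zero, so unless all vanish, both signs occur. Positive excesses have the label $n$ and negative ones the label $n-|P|$. Thus $S=\{\ell>j\}$ contains all the former and none of the latter. By (a), no residual arc leaves $S$. So $S$ minimizes \eqref{eq:cut}. \qed

\subsection*{Theorem~\ref{th:main}}

\paragraph{Correctness.}
Zero flow with zero labels is a state of $U$ and of $U^*$ at every parameter. By Lemma~\ref{lem:inherit}, applied to $P$ and $P^*$, each later call also receives states as specified. Splits have nonempty sides, so there are at most $2n-1$ calls.

We show by induction that each call solves its piece. If all excesses vanish, the constant vector $\alpha$ satisfies \eqref{eq:solution} with the pseudoflow of the finished run, negated if that run was on $P^*$. Otherwise, join the solutions and pseudoflows of $S$ and $T$, and put $f(u,v)=-f(v,u)=c(u,v)$ for $u\in S$, $v\in T$. The first condition in \eqref{eq:solution} holds by the definition of the new supplies. The second holds because $\theta_u\le\alpha\le\theta_v$ for such $u$ and $v$. Lemma~\ref{lem:prox} now shows that the output is $\prox_\Omega(\bs{z})$.

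\paragraph{Running time.}
In a call that splits, each run hands its final state to one side. Call a run \emph{principal} if its side is the larger one, counting $T$ as larger in a tie. In a call that does not split, let either run be principal. Write $\pi_P$ for the payment of the principal run on $P$. By the rule in Step~2, the payments of the two runs differ by at most $\bs{\omega}(P)$. So by Lemma~\ref{lem:cost} the call takes $O((\bs{\omega}(P)+\pi_P)\log(k+1))$ time, apart from finding $\alpha$, evaluating the supplies and making its recursive calls.

Fix a node $v$, and follow the at most $n$ calls whose pieces contain it. Its two labels lie in $[0,n]$ and never decrease from one call to the next. We count its relabelings in principal runs.
\begin{itemize}
\item When $v$ goes to the larger side, these relabelings are inherited. All such calls together therefore contribute at most $2n$.
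\item Any other call contributes at most $|P|$, and the next piece containing $v$, if there is one, has at most $|P|/2$ nodes. Together these calls contribute at most $n+n/2+\dots\le2n$.
\end{itemize}
Multiplying by $\omega_v$ and summing over $v$, we obtain
\[
\sum_P\bigl(\bs{\omega}(P)+\pi_P\bigr)\le(n+4n)\,\bs{\omega}(U)\le5n\,(2m+n^2/k).
\]
The choices $k=\lceil n^2/m\rceil$ and $k=1$ give the two bounds. What remains is one scalar equation and $O(n)$ evaluations per call. For $\widehat F$, $\Omega_{F,2}$ and $\Omega_{F,\infty}$, these take $O(n^2)$ time in total by Appendix~\ref{app:detail}. \qed

\end{document}
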